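\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\N}{\mathcal N}
\newcommand{\dend}{\hfill$\diamond$}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}:}
\newcommand{\pend}{\hfill$\blacksquare$}

\title{A Logarithmic Law for the Number of Devices in Selective Strong
Structural Resilient Co-Design of Regular Descriptor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many actuators, sensors and communication links a plant
needs in order to have no fixed modes after any $k$ of them fail, whatever the
values of its parameters. The plant is a descriptor pattern with zero, nonzero
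and arbitrary entries. We assume that all its realizations are regular and that
some realization has a finite mode, which covers every state-space pattern. A
device may be attached to any set of states, through unknown nonzero gains.
For every such plant, we prove that the minimum number of links per tolerated
failure converges, as $k\to\infty$, to $\ln z$ up to an absolute additive
constant. Here $z$ is the larger of the fractional forcing numbers of the plant
and of its transpose. Actuators and sensors obey the same law, each with its own
fractional forcing number, whereas for dedicated devices the limit is that number
itself. We also give the worst case for every $k$. If a triangular subpattern
yields a nominal design with $p\ge2$ loops, then $p+1$ loops tolerate one
failure, and $p+\Theta(k\log p)$ loops are sufficient and sometimes necessary
for $k\ge2$ failures. Replication uses $(k+1)p$. The results are illustrated on
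a power grid pattern.
\end{abstract}

\section{Introduction}\label{sec:intro}

The control architecture of a large network is often chosen when only the
interconnections of the plant are known, and it has to remain adequate after
some of its components are lost. The simplest protection is to install $k+1$
copies of every component. If all parameters are known, far less is needed: an
actuator that drives all the states with generic gains can stand in for any
other, so each further failure costs one further actuator. This argument breaks
down when guarantees are required for \emph{all} parameter values, because the
gains of such an actuator may cancel on exactly the mode that it should control.
It is therefore natural to ask how much redundancy can be shared in that case.

The setting for this question is the selective strong structural framework of
Popli, Pequito, Kar, Aguiar and Ili\'c~\cite{popli}, who co-design actuation,
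sensing and communication so that no realization has a fixed mode after $k$
failures. Their cost counts nonzero entries. Under a hypothesis on the stair form
of the plant, they are led to $k+1$ copies of a design with \emph{dedicated}
(single-state) devices, and they leave costs attached to multi-state devices for
future work. We keep their model of uncertainty and failure, and count devices.

Strong structural controllability originates in~\cite{mayeda}. It was related to
zero forcing in~\cite{monshizadeh,trefois}, and patterns with arbitrary entries
are treated in~\cite{jia,shali}. Zero forcing sets are the sets that meet every
\emph{fort}~\cite{brimkov}. The linear relaxation of this covering problem is
the fractional zero forcing number of Cameron \emph{et al.}~\cite{cameron}.
After~\cite{popli}, the work closest to ours is fault tolerant zero
forcing~\cite{brown}, in which dedicated inputs may be lost. Leaky forcing is
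used in~\cite{abbas} for faults inside the network, also with dedicated inputs.
Failures have further been studied for numerically specified
plants~\cite{pequito,ballotta} and for generic parameters~\cite{gundeti,wang}.
We know of no previous result on the number of multi-state devices needed for
strong structural resilience.

Our arguments use sets that meet an unknown set in exactly one element. Such
sets are familiar from conflict resolution and selective
families~\cite{komlos,clementi}. Random sampling at all scales is the standard
way to find them~\cite{baryehuda,demaine}, logarithmic lower bounds are known
when the unknown set is arbitrary~\cite{farach}, and our harmonic weights are
akin to the soliton distribution of~\cite{luby}. We borrow these ideas. What is
new is a matching lower bound for each individual plant, and a way to close the
loop that leaves the leading term unchanged.

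The contributions are the following, all under Assumption~R below.
(\emph{i}) For every plant, we determine the limiting numbers of actuators and of
sensors per failure up to an additive constant (Theorem~\ref{th:act}).
(\emph{ii}) We do the same for links, when components of all three kinds may fail
(Theorem~\ref{th:link}). For $k$ at least the number of states, one design is
within a constant factor of all three optima (Theorem~\ref{th:joint}).
(\emph{iii}) For every $k$, we identify the worst case among plants with a given
nominal design size $p$, and evaluate it exactly for $k\le2$ and as
$p+\Theta(k\log p)$ for $p,k\ge2$ (Theorem~\ref{th:worst} and
Proposition~\ref{pr:nu}).

Section~\ref{sec:prob} formulates the problems, and Section~\ref{sec:main}
presents their solutions. Section~\ref{sec:ex} contains examples, and
Section~\ref{sec:concl} lists what remains open. Proofs are in the Appendix.

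\section{Problem Formulation}\label{sec:prob}

Consider the real descriptor system with output feedback
\[
E\dot x=Ax+Bu,\qquad y=Cx,\qquad u=-Ky,
\]
whose states are indexed by $\N=\{1,\dots,n\}$. A \emph{pattern} $\bar X$ has
entries in $\{0,\times,\otimes\}$. The class $[\bar X]$ consists of the real
matrices that are zero at each $0$, nonzero at each $\times$, and unrestricted
at each $\otimes$. A \emph{plant} is a pair $(\bar E,\bar A)$ of $n\times n$
patterns. The following is assumed throughout.

\textbf{Assumption R:} For every $(E,A)\in[\bar E]\times[\bar A]$ we have
$\det(\lambda E-A)\not\equiv0$, and for at least one such pair this polynomial
has a root. \hfill$\circ$

The assumption holds for every $\bar A$ when $\bar E=\diag(\times,\dots,\times)$,
which is the state-space case after scaling the rows. Its second part only
excludes plants with no mode to control. No condition on stair forms is imposed.

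A \emph{design} is a triple $(\bar B,\bar C,\bar K)$ of patterns with entries in
$\{0,\times\}$. An \emph{actuator} is a column of $\bar B$, and a \emph{sensor}
is a row of $\bar C$. We identify each with its support, a subset of $\N$, and
allow repetitions. A \emph{link} is a nonzero entry of $\bar K$. It has
\emph{type} $(S,T)$ if it feeds an actuator $S$ from a sensor $T$. A gain $K$ is
\emph{admissible} if it vanishes outside the links. When $\bar K$ is diagonal,
the design consists of separate \emph{loops}, each with one actuator, one sensor
and one link. A \emph{failure} deletes one actuator, sensor or link.

\begin{definition}[after~\cite{popli}]\label{def:sss}
The triple $(\bar E,\bar A,\bar B)$ is \emph{selective strong structural
controllable} (SSSC) if $\rank[\lambda E-A\ \ B]=n$ for all realizations and all
$\lambda\in\mathbb C$. The triple $(\bar E,\bar A,\bar C)$ is \emph{selective
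strong structural observable} (SSSO) if its transpose is SSSC. A design has a
\emph{selective strong structural fixed mode} (SSSFM) if, for some realization
$(E,A,B,C)$ and some $\lambda\in\mathbb C$, we have
$\det(\lambda E-A+BKC)=0$ for every admissible $K$. \dend
\end{definition}

The quantifier on $K$ is the classical one~\cite{davison,anderson}, which is also
the one used in~\cite[Prop.~1]{popli}. Given a plant and an integer $k\ge0$, we
study three problems.

\smallskip
$\triangleright$ \underline{Minimum Number of Actuators}

\noindent$\mathcal Q_1$ Find the least number $a_k$ of columns of a pattern
$\bar B$ that is \emph{$k$-resilient}, meaning that SSSC holds after the deletion
of any set of at most $k$ columns. \dend

\smallskip
$\triangleright$ \underline{Minimum Number of Sensors}

\noindent$\mathcal Q_2$ Find the least number $s_k$ of rows of a pattern $\bar C$
for which SSSO holds after the deletion of any set of at most $k$ rows. \dend

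\smallskip
$\triangleright$ \underline{Minimum Number of Links in a Resilient Co-Design}

\noindent$\mathcal Q_3$ Find the least number $\ell_k$ of links of a design that
is \emph{$k$-resilient}, meaning that it has no SSSFM after any set of at most
$k$ failures in total. \dend

\smallskip
Devices that lie on no link can be discarded, and an uncontrollable or
unobservable mode is fixed. Hence
\begin{equation}\label{eq:trivial}
\ell_k\ge\max\{a_k,s_k\}.
\end{equation}
We write $H_m=\sum_{i=1}^m1/i$, with $H_0=0$.

\section{Minimum Device Resilient Co-Design Framework}\label{sec:main}

We first restate $\mathcal Q_1$ in terms of forts and bound its optimum.
Transposition then handles $\mathcal Q_2$. Next, we treat $\mathcal Q_3$, which
needs a rank argument in addition. Lastly, we turn to the worst case over plants,
where our bounds are sharp for small $k$ as well.

\begin{definition}[Forts, isolation, triangles]
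A \emph{left fort} of a pattern is a nonempty set $F$ of rows such that no
column, restricted to $F$, consists of one $\times$ and otherwise zeros. A
\emph{right fort} is a left fort of the transpose. A set $S$ \emph{isolates} $F$
if $|S\cap F|=1$. A \emph{triangle} is a square subpattern that can be made
triangular, with $\times$ on the whole diagonal, by permuting rows and columns.
\dend
\end{definition}

Two patterns describe the matrices $\lambda E-A$. For $\lambda=0$ it is
$\bar M_0=\bar A$. For $\lambda\ne0$ it is $\bar M_1$, whose $(i,j)$ entry is $0$
if $\bar A_{ij}=\bar E_{ij}=0$, is $\times$ if one of these two is $\times$ and
the other is $0$, and is $\otimes$ otherwise. The left (right) forts \emph{of the
plant} are those of $\bar M_0$ together with those of $\bar M_1$. For $k=0$, the
next lemma is a form of the rank tests in~\cite{jia,shali}.

\begin{lemma}\label{le:fort}
A pattern $\bar B$ is $k$-resilient if and only if every left fort of the plant
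is isolated by at least $k+1$ of its columns. \dend
\end{lemma}

\begin{definition}[Fractional forcing numbers]
Let $z_a$ be the minimum of $\sum_{v\in\N}w_v$ over all $w\ge0$ such that
$\sum_{v\in F}w_v\ge1$ for every left fort $F$ of the plant. Define $z_s$ in the
same way with right forts, and put $z=\max\{z_a,z_s\}$. \dend
\end{definition}

Assumption~R gives $1\le z_a,z_s\le n$. For a state-space plant given by an
undirected graph $G$, with $\otimes$ on the diagonal, both numbers equal the
parameter $Z^*(G)$ of~\cite{cameron}.

\begin{theorem}[Actuators and sensors]\label{th:act}
For every $k\ge0$,
\[
(k+1)\ln\Bigl(1+\frac{z_a}{2}\Bigr)\ \le\ a_k\ \le\
\Bigl\lceil(\ln z_a+2)\bigl(\sqrt k+\sqrt{2n}\bigr)^2\Bigr\rceil .
\]
The same bounds hold for $s_k$, with $z_s$ in place of $z_a$. \dend
\end{theorem}

The reason for the lower bound is that unions of forts of one pattern are again
forts. Random unions produce forts at about $\ln z_a$ scales, and an actuator is
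effective at only about one of them.

The saving in devices requires little increase in the number of nonzero entries,
which is the cost of~\cite{popli} with uniform weights.

\begin{proposition}\label{pr:sparse}
Every $k$-resilient $\bar B$ has at least $(k+1)z_a$ nonzero entries. For every
integer $D\ge1$, there is a $k$-resilient $\bar B$ with at most
$(k+1)(H_{D-1}+z_a/D)+2^n$ columns, at most $D$ nonzero entries per column, and
at most $(k+1)(z_a+D-1)+n2^n$ nonzero entries in all. \dend
\end{proposition}

Taking $D=1$ shows that the limiting number of dedicated actuators per failure is
exactly $z_a$. Taking $D=\lceil\varepsilon z_a\rceil$ with $0<\varepsilon\le1$
gives, as $k\to\infty$, at most $\ln z_a+1+1/\varepsilon$ actuators per failure
and at most $1+\varepsilon$ times the least possible number of nonzero entries.

We now close the loop. One might require a link whose actuator isolates a left
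fort while its sensor isolates a right fort. With independently chosen scales,
this would multiply the two logarithms. It turns out that a much weaker condition
is enough at one end of the link.

\begin{definition}[Obstructions]
Let $Q\in\mathbb R^{n\times n}$. A set $T\subseteq\N$ is \emph{free} for $Q$ if
some column of $Q$ indexed by $T$ lies outside the span of the other columns
indexed by $T$. A \emph{left (right) obstruction} is a pair $(F,Q)$, where $F$ is
a left (right) fort of the plant and $\rank Q>n/2$. A link of type $(S,T)$
\emph{removes} a left obstruction if $S$ isolates $F$ and $T$ is free for $Q$. It
removes a right obstruction if $T$ isolates $F$ and $S$ is free for $Q$. \dend
\end{definition}

\begin{lemma}\label{le:obs}
If every left obstruction and every right obstruction is removed by some link,
then the design has no SSSFM. \dend
\end{lemma}

For a probability distribution $\mu$ on $\N$, let $S_d(\mu)$ be the set of values
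taken by $d$ independent samples from $\mu$. Unlike isolation, freeness is likely
over almost the whole range of $d$.

\begin{lemma}\label{le:free}
Suppose that $\mu(v)\ge1/(2n)$ for all $v$, that $\rank Q>n/2$, and that
$1\le d\le1+n/4$. Then $S_d(\mu)$ is free for $Q$ with probability at least
$q_d=\bigl(1-(3/4)^d\bigr)\bigl(1-2(d-1)/n\bigr)$. \dend
\end{lemma}

Consequently, the same loop can serve for left and right obstructions, and
\eqref{eq:trivial} is asymptotically tight up to a constant number of links per
failure.

\begin{theorem}[Co-design]\label{th:link}
For every $k\ge0$,
\[
(k+1)\ln\Bigl(1+\frac z2\Bigr)\ \le\ \ell_k\ \le\
\Bigl\lceil(\ln z+32)\bigl(\sqrt k+\sqrt{8n^3}\bigr)^2\Bigr\rceil .
\]
The upper bound is met by a design with diagonal $\bar K$. \dend
\end{theorem}

\begin{corollary}[Logarithmic law]\label{co:law}
The following limits exist, and
\[
\lim_{k\to\infty}\frac{a_k}{k}=\ln z_a+\theta_a,\qquad
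\lim_{k\to\infty}\frac{s_k}{k}=\ln z_s+\theta_s,\qquad
\lim_{k\to\infty}\frac{\ell_k}{k}=\ln z+\theta,
\]
where $\theta_a,\theta_s\in[-1,2]$ and $\theta\in[-1,32]$. \dend
\end{corollary}

A diagonal $\bar K$ uses equally many actuators and sensors, although $z_a$ and
$z_s$ can be far apart (Section~\ref{sec:ex}). At the price of a constant factor,
we can respect both, and also lower the threshold on $k$ from order $n^3$ to $n$.

\begin{theorem}\label{th:joint}
Let $N=8k+48n$. There is a $k$-resilient design with at most $N(\ln z_a+4)$
actuators, $N(\ln z_s+4)$ sensors and $N(\ln z_a+\ln z_s+6)$ links. For $k\ge n$,
these numbers are within an absolute constant factor of $a_k$, $s_k$ and
$\ell_k$, respectively. \dend
\end{theorem}

For small $k$, the size of the nominal design matters. As in~\cite{popli}, let
$\bar A^\lambda$ be obtained from $\bar A$ by writing $\otimes$ wherever $\bar E$
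is nonzero. Let $n-p$ be the largest order of a triangle in $\bar A^\lambda$, the
empty triangle included. By Assumption~R, $p\ge1$. The pivots used
in~\cite{popli} form a triangle, so the replicated design there has at least
$(k+1)p$ loops.

Let $\nu(p,k)$ be the least length of a list of subsets of $\{1,\dots,p\}$ in
which every nonempty subset is isolated by at least $k+1$ members.

\begin{theorem}[Worst case]\label{th:worst}
For every $k\ge0$, the following hold.
\begin{enumerate}
\item[(\emph{i})] There is a $k$-resilient design consisting of $\nu(p,k)$ loops.
\item[(\emph{ii})] If $\bar M_0$ or $\bar M_1$ has $q$ pairwise disjoint left
(right) forts, then $a_k\ge\nu(q,k)$ (respectively, $s_k\ge\nu(q,k)$). For each
$p$ there is a state-space plant with $a_k=s_k=\ell_k=\nu(p,k)$.
\item[(\emph{iii})] If $\bar A=\bar A^\lambda$, then $a_k,s_k\ge p+k$, and
$a_1=s_1=\ell_1=p+1$. \dend
\end{enumerate}
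\end{theorem}

\begin{proposition}\label{pr:nu}
The function $\nu$ has the following properties.
\begin{enumerate}
\item[(\emph{i})] $\nu(p,0)=p$, $\nu(p,1)=p+1$, and $\nu(p,2)=p+r$, where $r$ is
the least nonnegative integer with $2^r\ge p+r+1$.
\item[(\emph{ii})] $\nu(p,k)\ge(k+1)H_p$, with equality if $p!$ divides $k+1$.
\item[(\emph{iii})] For all $p,k\ge2$, we have
$p+\frac15k\ln p\le\nu(p,k)\le p+135\,k\ln p$. \dend
\end{enumerate}
\end{proposition}

\section{Illustrative Examples}\label{sec:ex}

In all three examples, $\bar E=\diag(\times,\dots,\times)$.

\emph{A power grid.} Let $\bar A=\bar A^\lambda$ be the $16$-state pattern of the
$5$-bus system displayed in~\cite[Sec.~IV]{popli}, with $\otimes$ on its
diagonal. It has a triangle of order $13$ that omits rows $12,14,16$ and columns
$2,5,8$. Inspection shows that $\{2,3\}$, $\{5,6\}$ and $\{8,9\}$ are right
forts. By Theorem~\ref{th:worst}, $p=3$ and $s_k=\ell_k=\nu(3,k)$ for every $k$.
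For one failure, an optimal design has the four loops
\[
(\{12\},\{2\}),\quad(\{14\},\{5\}),\quad(\{16\},\{8\}),\quad
(\{12,14,16\},\{2,5,8\}).
\]
For $k=1,2,5$ the optima are $4,6,11$ loops, against $6,9,18$ for replication.

\emph{A hypercube.} For the $d$-dimensional hypercube with arbitrary diagonal and
$d\ge2$, we have $z_a=z_s=2^d/d$ by~\cite[Prop.~3.15]{cameron}. In the limit, each
failure costs $2^d/d$ dedicated actuators, but only $d\ln2-\ln d+O(1)$
multi-state loops.

\emph{Unequal numbers of actuators and sensors.} Let $n=2^m$ with $m\ge2$, and
label the states $0,\dots,n-1$. Order them as $v_1,\dots,v_n$: first the $m$
powers of two, then the other positive labels in increasing order, and finally
$0$. For $m<t<n$, write $v_t=2^i+x$ with $0<x<2^i$, and put $\times$ in rows
$v_t$, $2^i$ and $x$ of column $v_{t+1}$. All other entries of $\bar A$ are zero.

This pattern is strictly triangular, so $\bar M_1$ has no forts. Moreover,
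$\bar A$ has $m+1$ zero columns, and its other columns form a triangle with rows
$v_{m+1},\dots,v_{n-1}$. Therefore $a_0=s_0=m+1$. Each zero column is a right
fort, so $s_k\ge(k+1)H_{m+1}$.

Now let $F$ be a left fort with $0\notin F$. No triple $\{x,2^i,2^i+x\}$ with
$0<x<2^i$ isolates $F$, so the least element of $F$ is a power of two. Let $2^i$
be the largest power of two in $F$. Then $F$ meets $\{x,x+2^i\}$ for every
$0\le x<2^i$. For $i<j<m$ and $0\le x<2^j$, it contains $x+2^j$ exactly when it
contains $x$. Hence $|F|\ge n/2$. Giving weight $1$ to state $0$ and $2/n$ to the
others shows that $z_a<3$. By Proposition~\ref{pr:sparse},
\[
a_0=s_0,\qquad \lim_{k\to\infty}\frac{a_k}{k}<3,\qquad
\lim_{k\to\infty}\frac{s_k}{k}\ge H_{m+1}.
\]
Thus equal nominal numbers of actuators and sensors are compatible with an
unbounded ratio under failures.

\section{Conclusions and Further Research}\label{sec:concl}

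For every plant satisfying Assumption~R, multi-state actuators reduce the limiting
number of actuators per failure from the fractional forcing number to its natural
logarithm, up to an additive constant, and no design does better. The same holds
for sensors. Eliminating fixed modes with fully decentralized feedback adds at
most a constant to the larger of the two limits.

We did not optimize the constants. The designs of
Theorems~\ref{th:act}--\ref{th:joint} are sampled from optimal fractional covers,
and we do not claim that these covers can be computed efficiently. For $k<n$, our
bounds are sharp in the worst case, but the order of growth for each individual
plant remains open. So does the lower bound for patterns that admit singular
pencils, when only the regular realizations are considered.

\section*{Appendix}

We use four elementary facts about a pattern $\bar M$.
\begin{enumerate}
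\item[(F1)] If a complex matrix $M$ conforms to $\bar M$ and $u^\top M=0$ with
$u\ne0$, then the support of $u$ is a left fort. Indeed, a sum with exactly one
nonzero term does not vanish.
\item[(F2)] If $F$ is a left fort, then $\mathbf 1_F^\top M=0$ for some
$M\in[\bar M]$. Indeed, on $F$ each column has no nonzero symbol, a single
$\otimes$, or at least two nonzero symbols, so it can be made to sum to zero.
\item[(F3)] A union of left forts is a left fort. Indeed, a column that violates
the condition for $F\cup F'$ at a row $v\in F$ also violates it for $F$.
\item[(F4)] If there is no left fort, some triangle uses all the rows. To find it,
start with the set of all rows, choose a violating column, delete the row of its
$\times$, and repeat.
\end{enumerate}
We also need two lemmas on weights.

\begin{lemma}\label{le:sample}
Let a finite set $\Omega$ carry nonnegative weights of total at most $\rho$.
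Consider a nonempty family of fewer than $e^L$ subsets of $\Omega$, each of weight
at least $1$. Then some list of $\lceil\rho(\sqrt k+\sqrt{2L})^2\rceil$ elements
of $\Omega$ has at least $k+1$ terms in each subset of the family. \dend
\end{lemma}

\pf{Lemma~\ref{le:sample}} Draw the terms independently, with probabilities
proportional to the weights. The number of terms in a given subset is binomial,
with mean $h\ge(\sqrt k+\sqrt{2L})^2$. Since
$(h-k)/\sqrt h\ge\sqrt h-\sqrt k\ge\sqrt{2L}$, the Chernoff bound shows that this
number is at most $k$ with probability at most
$\exp(-(h-k)^2/(2h))\le e^{-L}$. A union bound finishes the proof. \pend

\begin{lemma}\label{le:harm}
Let $y\ge1$, and let $D\ge1$ be an integer. Put $\omega_d=1/d$ for $1\le d<D$, and
$\omega_D=y/D$. If $\mu(F)\ge1/y$, then
$\sum_{d=1}^D\omega_d\Pr\bigl(S_d(\mu)\text{ isolates }F\bigr)\ge1$. \dend
\end{lemma}

\pf{Lemma~\ref{le:harm}} Put $x=\mu(F)$. Exactly one of $d$ samples falls in $F$
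with probability $dx(1-x)^{d-1}$. Hence the sum is at least
\[
\sum_{d<D}x(1-x)^{d-1}+yx(1-x)^{D-1}=1+(yx-1)(1-x)^{D-1},
\]
which is at least $1$. \pend

\pf{Lemma~\ref{le:fort}} It suffices to treat $k=0$. If
$u^\top[\lambda E-A\ \ B]=0$ with $u\ne0$, then by (F1) the support of $u$ is a
left fort of the plant that no column of $\bar B$ isolates. Conversely, such a
fort $F$ is a left fort of $[\bar M_i\ \bar B]$ for $i=0$ or $i=1$. By (F2),
$\mathbf 1_F^\top[M\ B]=0$ for some $M\in[\bar M_i]$ and $B\in[\bar B]$. If $i=0$,
take $A=-M$, any $E$, and $\lambda=0$. If $i=1$, the definition of $\bar M_1$
lets us write $M=E-A$ entry by entry, with $E\in[\bar E]$ and $A\in[\bar A]$, and
we take $\lambda=1$. In both cases the pencil is regular by Assumption~R, and SSSC
fails. \pend

\pf{Theorem~\ref{th:act}} \emph{Lower bound.} The sum of fractional covers of the
left forts of $\bar M_0$ and of $\bar M_1$ covers the left forts of the plant.
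Hence one of the two families has fractional cover number $\zeta\ge z_a/2$. By
linear programming duality, this family has a random member $F$ with
$\Pr(v\in F)\le1/\zeta$ for all $v$. Let $U_j$ be the union of $j$ independent
copies of $F$, which is a fort by (F3). Put $q=\zeta/(1+\zeta)$. We claim that
every $S\subseteq\N$ satisfies
\begin{equation}\label{eq:dual}
\sum_{j\ge1}\frac{q^j}{j}\Pr(S\text{ isolates }U_j)\le1 .
\end{equation}
Let $\alpha=\Pr(F\cap S\ne\emptyset)$, which we may assume positive. For $v\in S$,
let $\alpha_v=\Pr(F\cap S=\{v\})$. Then $\sum_v\alpha_v\le\alpha$ and
$\alpha_v\le1/\zeta$, and
\[
\Pr(U_j\cap S=\{v\})=(1-\alpha+\alpha_v)^j-(1-\alpha)^j .
\]
Using $\sum_{j\ge1}t^j/j=-\ln(1-t)$ and $(1-q)/q=1/\zeta$, the left side
of~\eqref{eq:dual} equals
\[
\sum_{v\in S}\ln\frac{1/\zeta+\alpha}{1/\zeta+\alpha-\alpha_v}
\le\sum_{v\in S}\frac{\alpha_v}{1/\zeta+\alpha-\alpha_v}
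\le\sum_{v\in S}\frac{\alpha_v}{\alpha}\le1 .
\]
Now add~\eqref{eq:dual} over the columns of an optimal $\bar B$. By
Lemma~\ref{le:fort}, every outcome of $U_j$ is isolated at least $k+1$ times.
Therefore $a_k\ge(k+1)\sum_jq^j/j=(k+1)\ln(1+\zeta)$.

\emph{Upper bound.} Let $w$ attain $z_a$, and put $\mu=w/z_a$ and $y=z_a$. With
$\omega_d$ as in Lemma~\ref{le:harm}, give each $S\subseteq\N$ the weight
\begin{equation}\label{eq:weights}
W_a(S)=\sum_{d=1}^D\omega_d\Pr(S_d(\mu)=S).
\end{equation}
The sets that isolate any given left fort have total weight at least $1$. The
weight of all sets is $H_{D-1}+z_a/D$, which is at most $\ln z_a+2$ for
$D=\lceil z_a\rceil$. There are fewer than $e^n$ forts, so
Lemma~\ref{le:sample} with $L=n$ and Lemma~\ref{le:fort} give the bound. The
statement for $s_k$ follows by transposition. \pend

\pf{Proposition~\ref{pr:sparse}} By Lemma~\ref{le:fort}, the numbers of nonzero
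entries in the rows of $\bar B$, divided by $k+1$, form a fractional cover. This
proves the first claim. For the second, use~\eqref{eq:weights} with the given $D$,
and take $\lceil(k+1)W_a(S)\rceil$ copies of each $S$. The result is $k$-resilient
by Lemmas~\ref{le:fort} and~\ref{le:harm}. The counts follow from
$\sum_SW_a(S)=H_{D-1}+z_a/D$ and
$\sum_S|S|W_a(S)\le\sum_dd\,\omega_d=D-1+z_a$. \pend

\pf{Lemma~\ref{le:obs}} We use the rank criterion of Anderson and
Clements~\cite{anderson} in its matrix form (see also~\cite{murota}). Let
$M\in\mathbb C^{n\times n}$, and let $b_l$ and $c_l$ be finitely many column and
row vectors. If $\det(M+\sum_l\kappa_lb_lc_l)$ vanishes identically in the scalars
$\kappa_l$, then the indices can be partitioned into possibly empty sets $I$ and
$J$ with
\begin{equation}\label{eq:ac}
\rank\begin{bmatrix}M&B_I\\ C_J&0\end{bmatrix}<n .
\end{equation}
Here $B_I$ has columns $b_l$, $l\in I$, and $C_J$ has rows $c_l$, $l\in J$.

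Suppose that a realization has a fixed mode $\lambda$. Apply the criterion to
$M=\lambda E-A$, where $b_l$ and $c_l$ are the actuator and sensor vectors of link
$l$. The rank in~\eqref{eq:ac} is at least $\rank B_I+\rank C_J$, so one of these
two ranks is less than $n/2$.

Assume that $\rank C_J<n/2$. Choose a real $n\times n$ matrix $Q$ whose kernel is
spanned by the vectors $c_l^\top$, $l\in J$. Then $\rank Q>n/2$.
By~\eqref{eq:ac}, there is $u\ne0$ with $u^\top[M\ B_I]=0$. Its support $F$ is a
left fort by (F1). Let a link $l$ of type $(S,T)$ remove $(F,Q)$. Since $S$
isolates $F$, we have $u^\top b_l\ne0$, so $l\notin I$. Since $T$ is free and
$c_l$ has support exactly $T$, we have $Qc_l^\top\ne0$, so $l\notin J$. This is a
contradiction. If $\rank B_I<n/2$, the transposed argument applies with a right
obstruction. \pend

\pf{Lemma~\ref{le:free}} Let $\beta$ index $r=\rank Q$ independent columns of $Q$.
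Since $1/(4r)<1/(2n)$, the distribution $\mu$ is a mixture of the uniform
distribution on $\beta$, with weight $1/4$, and another distribution. With
probability $1-(3/4)^d$, some sample comes from the uniform component. Condition
on which samples do so, and on the values of all samples except the first of
these. The columns indexed by the other samples span a space of dimension at most
$d-1$, which contains at most $d-1$ columns from $\beta$. The remaining sample
indexes a column outside this space with probability at least
$1-(d-1)/r\ge1-2(d-1)/n$. In that case $S_d(\mu)$ is free. \pend

\pf{Theorem~\ref{th:link}} The lower bound follows from~\eqref{eq:trivial} and
Theorem~\ref{th:act}. The upper bound is proved in three steps.

\emph{Weights on loops.} Let $w^a$ and $w^s$ attain $z_a$ and $z_s$. Put
\[
\mu_a(v)=\frac{w^a_v}{2z_a}+\frac1{2n},\qquad
\mu_s(v)=\frac{w^s_v}{2z_s}+\frac1{2n},\qquad
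y=\min\{2z,n\},\qquad D=\lceil y/4\rceil .
\]
Since $z\le n$, every left fort has $\mu_a(F)\ge\frac1{2z}+\frac1{2n}\ge1/y$. The
same holds for right forts and $\mu_s$. Also, $D-1<n/4$. Give the type $(S,T)$ the
weight
\[
\sum_{d=1}^D\frac{\omega_d}{q_d}\,\Pr(S_d(\mu_a)=S)\,\Pr(S_d(\mu_s)=T).
\]
By Lemmas~\ref{le:free} and~\ref{le:harm}, the types that remove a left
obstruction $(F,Q)$ have total weight at least
$\sum_d\omega_d\Pr(S_d(\mu_a)\text{ isolates }F)\ge1$. By symmetry, the same is
true for right obstructions.

\emph{Total weight.} We have $(4/3)^d\ge1+d/3$, and $(1-t)^{-1}\le1+2t$ for
$0\le t\le1/2$. Hence, for $d\le D$,
\[
\frac1{q_d}\le\Bigl(1+\frac3d\Bigr)\Bigl(1+\frac{4(d-1)}n\Bigr)
\le1+\frac{4(d-1)}n+\frac6d .
\]
Together with $q_1=1/4$, this gives $1/q_D\le5$. Moreover, $\omega_D\le4$ and
$H_{D-1}\le\ln z+1$. Therefore
\[
\sum_{d=1}^D\frac{\omega_d}{q_d}
\le H_{D-1}+\frac{4(D-1)}n+6\sum_{d\ge1}\frac1{d^2}+20\le\ln z+32 .
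\]

\emph{Counting obstructions.} The sets that are free for $Q$ depend only on which
minors of $Q$ vanish. By~\cite{ronyai}, $m$ polynomials of degree at most $\delta$
in $h$ variables have at most $\binom{m\delta+h}{h}\le(m\delta+1)^h$ zero
patterns. Here $m\le4^n$, $\delta=n$ and $h=n^2$, which gives at most $8^{n^3}$
patterns. Thus the obstructions define at most $2^{n+1}8^{n^3}<e^{4n^3}$ distinct
sets of removing types.

Lemma~\ref{le:sample}, with $L=4n^3$, now gives a list of the stated length in
which every obstruction is removed at least $k+1$ times. Install one loop for each
term. A failure destroys at most one loop, so Lemma~\ref{le:obs} applies after any
$k$ failures. \pend

\pf{Corollary~\ref{co:law}} The disjoint union of a $k$-resilient design and a
$k'$-resilient design is $(k+k'+1)$-resilient. Indeed, one part stays within its
failure budget, and the gains of the other can be set to zero. Thus
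$j\mapsto\ell_{j-1}$ is subadditive, and so are $j\mapsto a_{j-1}$ and
$j\mapsto s_{j-1}$. The limits exist by Fekete's lemma. The bounds follow from
Theorems~\ref{th:act} and~\ref{th:link}, since $\ln(1+t/2)>\ln t-1$. \pend

\pf{Theorem~\ref{th:joint}} Put $m_a=\lceil\ln z_a+2\rceil$ and
$m_s=\lceil\ln z_s+2\rceil$. Define a random \emph{block} made of two stars. In
the first, a dedicated sensor at a uniformly random state feeds $m_a$ actuators.
These are drawn independently, with probabilities proportional
to~\eqref{eq:weights} for $D=\lceil z_a\rceil$. The second star is the dual one:
$m_s$ sensors, drawn in the same way for the transposed plant, feed one uniformly
random dedicated actuator.

Fix a left obstruction $(F,Q)$. A singleton is free exactly when it indexes a
nonzero column of $Q$, so the dedicated sensor is free with probability more than
$1/2$. Each actuator of the first star isolates $F$ with probability at least
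$1/m_a$. Hence a link of the first star removes $(F,Q)$ with probability at least
$\frac12(1-e^{-1})>\frac14$. This event depends on $(F,Q)$ only through $F$ and
the set of nonzero columns of $Q$. The second star treats right obstructions
likewise, so there are at most $2\cdot4^n<e^{3n}$ events.

Apply Lemma~\ref{le:sample} to the set of blocks, with $\rho=4$ and $L=3n$. It
gives $\lceil4(\sqrt k+\sqrt{6n})^2\rceil\le N$ blocks such that each obstruction
is removed in at least $k+1$ of them. Install the blocks without shared
components. By Lemma~\ref{le:obs}, the design is $k$-resilient. Each block has
$m_a+1$ actuators, $m_s+1$ sensors and $m_a+m_s$ links, which gives the counts.
Finally, $N\le56k$ for $k\ge n$, and $(\ln t+4)/\ln(1+t/2)$ is bounded for
$t\ge1$. The last claim therefore follows from the lower bounds in
Theorems~\ref{th:act} and~\ref{th:link}. \pend

\pf{Theorem~\ref{th:worst}} (\emph{i}) Let $R=\{r_1,\dots,r_p\}$ and
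$\Gamma=\{\gamma_1,\dots,\gamma_p\}$ be the rows and columns omitted by a largest
triangle of $\bar A^\lambda$, in any order. For each member $P$ of a list that
attains $\nu(p,k)$, install a loop of type
$(\{r_i:i\in P\},\{\gamma_i:i\in P\})$.

After $k$ failures, the members belonging to intact loops still isolate every
nonempty subset of $\{1,\dots,p\}$. By (F4), some $p$ of them have an incidence
pattern that is a triangle. Give these loops the gain $t$, and all others the gain
zero. In any realization, $BKC$ then vanishes outside $R\times\Gamma$. On
$R\times\Gamma$ it equals $tB_0C_0$, where $B_0$ and $C_0^\top$ realize that
triangle and hence are nonsingular. The coefficient of $t^p$ in
$\det(\lambda E-A+BKC)$ is
\[
\pm\det(B_0C_0)\,\det\bigl((\lambda E-A)[\N\setminus R,\N\setminus\Gamma]\bigr).
\]
It is nonzero for every $\lambda$, so no mode is fixed.

(\emph{ii}) Let $F_1,\dots,F_q$ be disjoint left forts of one of the two patterns.
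Replace each column $S$ of a $k$-resilient $\bar B$ by
$P=\{i:S\cap F_i\ne\emptyset\}$. For nonempty $J\subseteq\{1,\dots,q\}$, the set
$\bigcup_{i\in J}F_i$ is a fort by (F3). If $S$ isolates it, then $P$ isolates
$J$. Hence $a_k\ge\nu(q,k)$, and the case of right forts is the transpose. The
plant with $n=p$, $\bar E=\diag(\times,\dots,\times)$ and
$\bar A=\diag(\otimes,\dots,\otimes)$ has $p$ singleton forts on each side. For
this plant, (\emph{i}) and~\eqref{eq:trivial} give equality.

(\emph{iii}) Suppose that SSSC holds with $q$ actuators. By Lemma~\ref{le:fort},
$[\bar A\ \bar B]$ has no left fort, so by (F4) it contains a triangle of order
$n$. Delete from this triangle the columns of $\bar B$, together with the rows of
their diagonal entries. A triangle of $\bar A=\bar A^\lambda$ of order at least
$n-q$ remains, so $q\ge p$. Applying this after $k$ failures gives $a_k\ge p+k$.
Likewise, $s_k\ge p+k$. For $k=1$, equality follows from (\emph{i}) and
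Proposition~\ref{pr:nu}(\emph{i}). \pend

\pf{Proposition~\ref{pr:nu}} A feasible list isolates the whole ground set, so it
contains a singleton $\{v\}$. Deleting this member, and deleting $v$ from all the
others, shows that
\begin{equation}\label{eq:mono}
\nu(p,k)-p\ \text{ is nondecreasing in }p .
\end{equation}
Since $\nu(1,k)=k+1$, we obtain $\nu(p,k)\ge p+k$. Next, the $p\times\nu$
incidence matrix of an optimal list generates a binary linear code of dimension
$p$ and minimum distance at least $k+1$. The Hamming bound gives
\begin{equation}\label{eq:ham}
2^{\nu-p}\ge\sum_{i=0}^{\lfloor k/2\rfloor}\binom{\nu}{i},\qquad\nu=\nu(p,k).
\end{equation}

(\emph{i}) The lower bounds are $\nu(p,k)\ge p+k$ and~\eqref{eq:ham}. For $k=0$,
take all singletons. For $k=1$, add the ground set. For $k=2$, assign to the
elements $v$ distinct sets $L_v\subseteq\{1,\dots,r\}$ of size at least two, which
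is possible because $2^r-r-1\ge p$. Add to the singletons the $r$ sets
$\{v:i\in L_v\}$. The added sets isolate each singleton at least twice and each
pair at least once, as required.

(\emph{ii}) Let $V_j$ consist of the first $j$ elements in a uniformly random
ordering of $\{1,\dots,p\}$. For nonempty $P$, the quantity
$\frac1j\Pr(|P\cap V_j|=1)$ is the probability that the first element of $P$
appears in position $j$. Therefore
\begin{equation}\label{eq:perm}
\sum_{j=1}^p\frac1j\Pr(|P\cap V_j|=1)=1 .
\end{equation}
Adding~\eqref{eq:perm} over the nonempty members of a feasible list gives the
lower bound. If $p!$ divides $k+1$, take each $j$-element set
$(k+1)/\bigl(j\binom pj\bigr)$ times. This list has length $(k+1)H_p$, and
by~\eqref{eq:perm} it isolates every nonempty set exactly $k+1$ times.

(\emph{iii}) For the lower bound, suppose first that $k\le\sqrt p$. With
$t=\lfloor k/2\rfloor\ge k/3$, inequality~\eqref{eq:ham} gives
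$2^{\nu-p}\ge(p/t)^t\ge p^{k/6}$, so $\nu-p\ge\frac15k\ln p$. If $k>\sqrt p$, put
$p'=\min\{p,k\}\ge\sqrt p$. By~\eqref{eq:mono}, part (\emph{ii}), and
$H_{p'}-1\ge\frac12H_{p'-1}\ge\frac12\ln p'$,
\[
\nu-p\ge(k+1)H_{p'}-p'\ge(k+1)(H_{p'}-1)\ge\tfrac14k\ln p .
\]

For the upper bound, start with the $p$ singletons. They suffice for all sets with
more than $k$ elements. For each power of two $j\le\min\{p,k\}$, consider the sets
$F$ with $j\le|F|<2j$, of which there are fewer than $p^{2j}$. A random set that
contains each element independently with probability $1/(2j)$ isolates such an $F$
with probability
\[
\frac{|F|}{2j}\Bigl(1-\frac1{2j}\Bigr)^{|F|-1}\ge\frac1{2e}>\frac16 .
\]
By Lemma~\ref{le:sample}, with $\rho=6$ and $L=2j\ln p$, at most $13k+48j\ln p$
sets isolate each of them at least $k+1$ times. There are at most
$1+\log_2p\le3\ln p$ values of $j$, and their sum is at most $2k$. So at most
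$(39+96)k\ln p$ sets are added in all. \pend

\end{document}
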